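# The Limits of Mean-Field Summaries for Off-Policy Evaluation in Weakly Coupled Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field methods evaluate a policy in a market of $N$ regions by replacing the global state and treatment with a summary for each region. The summary should be *closed*: it should predict its own next value as well as the whole market does. Shi et al. (2022) asked whether neighbour averages are the best summary and suggested learning a better one. We bound what any choice can achieve. Consider a finite-state market on a connected graph of bounded degree, with fair-coin treatments, independent nondegenerate shocks, state-dependent treatment effects, and weak but nonzero spillovers. We prove a dichotomy for every summary of the current state and treatment that retains one region's state. Either it violates closure by a fixed multiple of the smallest spillover, or it determines the states and treatments of all $N$ regions simultaneously, except with probability proportional to its violation. The constants do not depend on $N$. Hence, as such a market grows, summaries with bounded importance weights stay away from closure. Linear Gaussian markets behave differently. On a large square torus, the least Bellman error of a possibly nonlinear summary of effective dimension $k$ is of order $1/k$, up to a logarithm. An example shows that failure of closure can bias the doubly robust estimator even when the reward is exactly of mean-field form.

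## 1. Introduction

A ride-sharing platform that subsidizes one district changes the supply of drivers there. That change reaches adjacent districts in the next period and more distant ones later. The long-run value of a subsidy policy therefore depends on a Markov decision process whose state and action spaces are exponentially large in the number $N$ of districts.

Shi et al. (2022) approach this problem with the mean-field idea of Yang et al. (2018). Each region is described by its own state and treatment, together with summaries of the others. These summaries face two requirements. The first is *overlap*: the observed treatment summary must often match that of the target policy. The second is *closure*: given the current summary, the next state summary must be independent of everything else in the current market. Closure justifies their estimating equation for the density ratio and underlies their specification test. They leave open whether neighbour averages are optimal, and suggest training a neural network to minimize the remaining conditional dependence.

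Our aim is to determine how small this dependence can be made. There are two difficulties. A learned summary can be any function of the whole market, so locality and linearity cannot be assumed. Moreover, errors accumulate. One expects a closed summary that retains a region to retain its neighbours, then their neighbours, and so on. Under approximate closure, this argument loses a factor at each edge and gives a bound exponentially small in the diameter of the graph.

Closure is known as lumpability for Markov chains (Kemeny and Snell, 1960), and is the transition part of bisimulation (Givan, Dean and Greig, 2003). Exact lumpability is exceptional (Gurvits and Ledoux, 2005), but this does not exclude good approximations. For network dynamics, Simon, Taylor and Kiss (2011) construct exact lumpings from graph symmetries, and KhudaBukhsh et al. (2019) construct approximate ones from local symmetries. For off-policy evaluation, Hao et al. (2024) learn Markov abstractions and Dai et al. (2024) learn mean-field functions. Makkar et al. (2026) show by example that one-step mean-field representations need not be Bellman sufficient. To our knowledge, no earlier lower bound for these network models holds for all summaries with constants independent of the network size.

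Our contributions are as follows. First, for weakly coupled finite-state markets satisfying (A1)–(A3) below, we prove

$$\text{closure error}\ \ge\ c\,\min\{\text{smallest spillover},\ \text{error in reconstructing the whole market}\},$$

with $c$ independent of $N$. When the spillovers are of a common order, this is sharp up to constants. The main idea is that approximate closure corrects its own errors. A summary that knows a region fairly well must know it almost perfectly, so nothing is lost from one edge to the next.

Second, we deduce that closure and overlap are incompatible in these markets.

Third, we show that linear Gaussian markets have no such gap. On a large square torus, we determine up to a logarithm the best Bellman error of a summary of given effective dimension.

Finally, we give an example in which the reward is exactly of mean-field form but the doubly robust estimator has bias of the order of the spillover.

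Section 2 sets up the problem and Section 3 states the bounds. Section 4 presents the example and Section 5 discusses the scope of the results. The appendices contain two key lemmas and all proofs.

## 2. A framework for mean-field summaries

The $N\ge2$ regions form a connected undirected graph with degrees at most $\Delta$. Let $\mathcal N(j)$ be the set of neighbours of $j$, and let $\mathcal N[j]=\mathcal N(j)\cup\{j\}$. Each region has a state in a finite set $\mathbb X\subset\mathbb R^d$ with at least two points. Write $m_j(s)$ for the average of $s_k$ over $k\in\mathcal N(j)$.

Treatments are fair coins, independent of each other and of the current and past states, as in the experiment of Shi et al. The transition kernel is

$$\mathcal P(s'\mid s,a)=\prod_{j=1}^N p_j(s_j'\mid s,a),$$

where $p_j$ depends only on the states and treatments in $\mathcal N[j]$. We impose three conditions, with constants $\eta,\theta,\gamma>0$. Total variation distance takes values in $[0,1]$.

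**(A1)** There are kernels $p_j^0$ such that $\|p_j(\cdot\mid s,a)-p_j^0(\cdot\mid s_j,a_j)\|_{TV}\le\theta$ for all $j,s,a$. Both $p_j$ and $p_j^0$ give probability at least $\eta$ to every point of $\mathbb X$.

**(A2)** If $s_j=\tilde s_j$ and $m_j(s)\ne m_j(\tilde s)$, then $\mathbb E\|p_j(\cdot\mid s,A)-p_j(\cdot\mid\tilde s,A)\|_{TV}\ge\gamma$, where $A$ is uniform on $\{0,1\}^N$.

**(A3)** For some extreme point $y$ of the convex hull of $\mathbb X$, the ratios $\varrho_j(x)=p_j^0(y\mid x,1)/p_j^0(y\mid x,0)$ satisfy $|\varrho_j(x)-\varrho_j(x')|\ge\eta$ for all $j$ and $x\ne x'$.

Thus $\theta$ bounds the spillovers from above and $\gamma$ bounds them from below. Necessarily $\gamma\le2\theta$. Condition (A3) says that the relative effect of a subsidy on reaching, say, the highest supply level depends on current supply. The kernels may differ across regions, and may themselves be exactly of mean-field form.

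Let $\mu$ be the stationary state distribution, and let $(S,A,S')$ be one stationary transition. Fix a region $i$. A *summary* is any pair of maps $(\phi,\psi)$, defined on global states and global treatments respectively, such that $s_i$ is a function of $\phi(s)$. Put $Z=(\phi(S),\psi(A))$. The summary is *closed* if $\phi(S')$ is independent of $(S,A)$ given $Z$. For their choice of summary, this is the hypothesis of Lemma 1 of Shi et al.

We measure departures from closure in two ways. With $\mathcal L$ denoting a law, let

$$\epsilon_{TV}=\mathbb E\big\|\mathcal L(\phi(S')\mid S,A)-\mathcal L(\phi(S')\mid Z)\big\|_{TV},$$

$$\epsilon_B=\sup_{0\le g\le1}\mathbb E\big|\mathbb E\{g(\phi(S'))\mid S,A\}-\mathbb E\{g(\phi(S'))\mid Z\}\big|.$$

The second is a version of the inherent Bellman error (Munos and Szepesvári, 2008) for bounded functions of the summary. Clearly $\epsilon_B\le\epsilon_{TV}$. By Pinsker's inequality, the corresponding conditional mutual information is at least $2\epsilon_{TV}^2$.

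We measure what the summary discards by

$$\mathrm{err}_{\rm all}=\min_h\Pr\{h(Z)\ne(S,A)\},\qquad \mathrm{err}_{\rm one}=\max_j\min_h\Pr\{h(Z)\ne(S_j,A_j)\}.$$

## 3. Limits of mean-field approximation

### 3.1. Finite-state markets

**Theorem 1 (all or nothing).** *There are $\theta_0,c>0$, depending only on $\eta$ and $\Delta$, with the following property. If (A1)–(A3) hold and $\theta\le\theta_0$, then every summary satisfies*

$$c\min(\gamma,\mathrm{err}_{\rm all})\le\epsilon_{TV}\le2\,\mathrm{err}_{\rm all},\qquad \epsilon_B\ge c\min(\gamma,\mathrm{err}_{\rm one}).$$

*The summary $(\phi,\psi)=(s_i,a_i)$ has $\epsilon_B\le\epsilon_{TV}\le2\theta$.*

We make two remarks. First, if $\epsilon_{TV}<c\gamma$, a single decoder recovers every state and every treatment with probability at least $1-\epsilon_{TV}/c$. No factor of $N$ appears, even though distant regions have an exponentially small influence on region $i$.

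Second, suppose $\gamma/\theta$ is bounded below. Among all summaries with $\mathrm{err}_{\rm all}\ge\gamma$, the one that ignores the neighbours minimizes $\epsilon_{TV}$ up to a constant factor. Wider neighbourhoods and learned features can improve only the constant, unless they encode essentially the whole market.

### 3.2. Closure and overlap

For a deterministic target policy $\pi$, the mean-field importance weight is

$$\omega(\phi(S))\,\frac{\mathbb I\{\psi(A)=\psi(\pi(S))\}}{\Pr\{\psi(A)=\psi(\pi(S))\mid\phi(S)\}},\tag{1}$$

where $\omega$ is the stationary density ratio of $\phi(S)$. Let $b=\max_v\Pr\{\psi(A)=v\}$. The denominator in (1) is at most $b$ and $\mathbb E\omega=1$, so the weight has second moment at least $1/b$.

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

*(i) Every summary satisfies*

$$\epsilon_{TV}\ge c\min(\gamma,\,b-2^{-N}),\qquad \epsilon_B\ge c\min\{\gamma,\,(b-e^{-N/8})/4\}.$$

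*(ii) If $\phi$ takes at most $(1-\eta)^{-N}/2$ values, then $\epsilon_{TV}\ge c\min(\gamma,1/2)$.*

*(iii) For $2^{-N}\le t\le1/4$,*

$$c\min(\gamma,t)\le\inf\{\epsilon_{TV}:\mathrm{err}_{\rm all}\ge t\}\le4\min(\theta,t).$$

The theory of Shi et al. assumes that the denominator in (1) is bounded away from zero. By (i), no summary with this property approaches closure as $N\to\infty$ with $\eta,\Delta,\gamma$ fixed. Exact closure forces the second moment of (1) to be at least $2^N$. Part (iii) shows that the tradeoff in Theorem 1 has the right order when $\gamma\asymp\theta$.

### 3.3. Gaussian markets

We next consider continuous states and treatment doses. Let $W$ be the neighbour-averaging matrix of the $n\times n$ square torus, and let

$$S'=MS+\tau A+\xi,\qquad M=\beta I+\theta W.\tag{2}$$

Here $A$ and $\xi$ are standard Gaussian vectors, independent of each other and of $S$. Assume $\theta>0$, $|\beta|+\theta\le\rho<1$ and $|\tau|\le1$. The stationary covariance is $\Sigma=(1+\tau^2)(I-M^2)^{-1}$.

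A single real number can encode the entire state, so counting coordinates does not measure the size of a nonlinear summary. We use the *effective dimension*

$$\dim\phi=\operatorname{tr}\Gamma,\qquad\Gamma=\operatorname{Cov}\big[\mathbb E\{\Sigma^{-1/2}S\mid\phi(S)\}\big].$$

A linear summary of rank $r$ has effective dimension $r$. Appending any label with $q$ values adds at most $2\log q$. This follows by conditioning on the linear part, since the relative entropy of a law with respect to a standard Gaussian is at least half the squared norm of its mean.

**Theorem 2.** *In model (2), there are $c,C>0$ depending only on $\rho$ such that, for every integer $k\ge1$ and all $n\ge n_0(k,\rho)$,*

$$\frac{c\,\theta}{k\log(2k/\theta)}\le\inf_{\dim\phi\le k}\epsilon_B\le\frac{C\theta}{k}.$$

*The infimum is over all measurable summaries. A linear summary achieves the upper bound.*

Approximate closure is thus possible here with a dimension independent of $N$. Nonlinear summaries gain at most a logarithm over linear ones. The linear summary in the proof splits $s_i$ into $k$ spatial frequency bands.

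## 4. An example

We now show that failure of closure can affect the value estimate. Take binary states on a fixed square torus of side at least five, with

$$p_j(1\mid s,a)=u+\beta s_j+\tau a_j+\theta m_j(s),$$

where $u,\beta,\tau>0$ and $u+\beta+\tau<1$. For small $\theta>0$, conditions (A1)–(A3) hold with $\gamma=\theta/4$, $y=1$, and $\eta$ depending only on $(u,\beta,\tau)$.

Let the reward of region $i$ be $m_i(S)$, and let the target policy treat every region. Its value is $V=(u+\tau)/(1-\beta-\theta)$. Use the neighbour-average summary, with $\phi=(s_i,m_i)$. The treatment summary matches the target when all five regions in $\mathcal N[i]$ are treated. Let $\chi$ indicate this event.

Take a fixed ratio function $w$ with mean one, and a fixed Q-function whose value at the target treatment is $q(\phi)$. The doubly robust estimator of Shi et al. then has mean

$$\mathrm{DR}(w,q)=\mathbb E\big[32\chi\,w(\phi(S))\{m_i(S)+q(\phi(S'))-q(\phi(S))\}\big].$$

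Their population estimating equation for $w$ is

$$\mathbb E\big[\{32\chi\,w(\phi(S))-w(\phi(S'))\}f(\phi(S'))\big]=0\quad\text{for all }f.\tag{3}$$

**Proposition 1.** *As $\theta\downarrow0$,*

$$\mathrm{DR}(w,q)-V=-\frac{3\tau\theta}{8(1-\beta)^2}+o(\theta)$$

*in each of two cases: (a) $w$ is the true marginal density ratio and $q=m_i/(1-\beta)$; (b) $w$ is the mean-one solution of (3) and $q$ is arbitrary.*

The reward here satisfies the mean-field approximation exactly. By (a), the unbiasedness used in Theorem 1 of Shi et al. does not follow from that approximation alone, even with the true ratio. It needs a further hypothesis such as closure. By (b), when the ratio is obtained from (3), no choice of the summarized Q-function removes the bias.

## 5. Discussion

Our bounds concern closure as a justification for mean-field estimators and as a criterion for learning summaries. They do not say that policy evaluation is impossible. Under suitable decay conditions, truncating a Q-function to a neighbourhood has error exponentially small in the radius (Qu, Wierman and Li, 2020). This is consistent with Theorem 1, because such a Q-function gives little weight to the boundary of the neighbourhood. Criteria based on restricted classes of test functions, including kernel criteria with a fixed kernel, may therefore be small. In the markets of Theorem 1, guarantees for compressed summaries have to rest on conditions weaker than closure.

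The constants in Theorem 1 are very small and have not been optimized. Weak coupling enters the lower bounds only through Lemmas 1 and 2, and we do not treat general strong coupling.

We also do not cover summaries with lags, or states with deterministic components. Some such restriction is needed. Suppose the state includes a clock $t\in\{0,\ldots,P-1\}$. Retain the clock, the states within distance $P-1-t$ of region $i$, and the treatments within distance $P-1$. Closure then fails only when the clock resets, so $\epsilon_{TV}\le1/P$ for every $N$.

## Appendix A. Two key lemmas

Let $Kg(s)=\mathbb E\{g(S')\mid S=s\}$, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. The first lemma says that rare events cannot be predicted well one period ahead. This small-set expansion property is classical for product spaces (Ahlswede and Gács, 1976). We derive it from a logarithmic Sobolev inequality (Gross, 1975), proved by a discrete version of the method of Bakry and Émery (1985).

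**Lemma 1.** *There are $\theta_1,C>0$, depending only on $\eta$ and $\Delta$, such that (A1) with $\theta\le\theta_1$ implies*

$$\|K\mathbb I_B\|_2^2\le\frac{C\mu(B)}{\log\{1/\mu(B)\}}\qquad\text{whenever }0<\mu(B)<1.$$

The second lemma describes what the next value of a statistic reveals about the present. For a function $f$ of the state, put

$$d_f(s,\tilde s)=\mathbb E\big\|\mathcal L(f(S')\mid s,A)-\mathcal L(f(S')\mid\tilde s,A)\big\|_{TV}.$$

Write $f\xrightarrow{t}g$ if $g(s)\ne g(\tilde s)$ implies $d_f(s,\tilde s)\ge t$. Let $\mathcal F$ consist of all the coordinate functions $s_j$ and all the averages $m_j$.

**Lemma 2.** *Let $\alpha=\eta^{\Delta+2}/4$. Suppose (A1)–(A3) hold with $\theta\le\alpha/(2\Delta)$. Then:*

*(i) $f\xrightarrow{\alpha}f$ for every $f\in\mathcal F$.*

*(ii) Every member of $\mathcal F$ is reached from $s_i$ by a chain of relations $\xrightarrow{\gamma}$ within $\mathcal F$.*

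*(iii) If $a_k\ne\tilde a_k$, then $\mathbb E|p_k(y\mid S,a)-p_k(y\mid S,\tilde a)|\ge\alpha$.*

## Appendix B. Proofs

### B.1. Proof of Lemma 1

Let $D_kg(s)$ be the maximum minus the minimum of $g$ as coordinate $k$ varies with the others fixed. It does not depend on $s_k$. Put $\mathcal E(g)=\sum_k\|D_kg\|_2^2$ and $\Lambda=\eta^{-\Delta-1}$. Write $\operatorname{Ent}(f)=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. The proof has four steps.

**Step 1.** We record two facts for a product measure $\lambda$ and a function $g\ge0$. First,

$$\operatorname{Ent}_\lambda(g^2)\le2\sum_k\|D_kg\|_{L^2(\lambda)}^2.\tag{4}$$

By tensorization of entropy, it suffices to treat one coordinate. There $\operatorname{Ent}(g^2)\le\operatorname{Var}(g^2)/\mathbb Eg^2$. For an independent copy $g'$,

$$\operatorname{Var}(g^2)=\tfrac12\mathbb E(g-g')^2(g+g')^2\le2(Dg)^2\,\mathbb Eg^2,$$

which proves (4).

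Second, suppose the product measure $\lambda'$ differs from $\lambda$ only in factor $j$, by total variation $t$. Couple that factor maximally and apply Minkowski's inequality. This gives

$$\big|\|g\|_{L^2(\lambda)}-\|g\|_{L^2(\lambda')}\big|\le\sqrt t\,\|D_jg\|_{L^2(\lambda)}.\tag{5}$$

**Step 2.** We prove a logarithmic Sobolev inequality for $\mu$. Let $\hat g(s,a)$ and $x_j=x_j(s,a)$ be the norms of $g$ and $D_jg$ in $L^2(\mathcal P(\cdot\mid s,a))$. By stationarity, $\mathbb E\sum_jx_j^2(S,A)=\mathcal E(g)$.

Varying $s_k$ changes only the factors in $\mathcal N[k]$. Factor $k$ changes by at most $1-\eta$ in total variation. Each other affected factor changes by at most $2\theta$, so its density relative to the original factor is at most $1+2\theta/\eta$. Change the factors one at a time and apply (5). Every intermediate product has density at most $\Lambda$ relative to $\mathcal P(\cdot\mid s,a)$, and the norm of $D_kg$ does not involve factor $k$. Hence

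$$D_k\hat g(s,a)\le\rho_1x_k+\rho_2\sum_{j\in\mathcal N(k)}x_j,$$

where $\rho_1^2=(1-\eta)(1+2\theta/\eta)^\Delta$ and $\rho_2^2=2\theta\Lambda$.

Choose $\theta_1$ so that $(\rho_1+\Delta\rho_2)^2\le1-\eta/2$ for $\theta\le\theta_1$. Define $Ug=(Kg^2)^{1/2}$, so that $Ug(s)=\{\mathbb E\hat g^2(s,A)\}^{1/2}$. The adjacency matrix has norm at most $\Delta$, so Minkowski's inequality yields

$$\mathcal E(Ug)\le(1-\eta/2)\,\mathcal E(g).\tag{6}$$

In the same way, flipping $a_k$ changes $\hat g$ by at most $\sqrt\Lambda\sum_{j\in\mathcal N[k]}x_j$. The chain rule for entropy and two applications of (4) give

$$\begin{aligned}\operatorname{Ent}_\mu(g^2)&=\mathbb E\operatorname{Ent}_{\mathcal P(\cdot\mid S,A)}(g^2)+\mathbb E\operatorname{Ent}_A\{\hat g^2(S,A)\}+\operatorname{Ent}_\mu\{(Ug)^2\}\\&\le C_1\mathcal E(g)+\operatorname{Ent}_\mu\{(Ug)^2\},\end{aligned}$$

where $C_1=2+2\Lambda(\Delta+1)^2$. Since $K$ has positive entries, $(U^ng)^2=K^ng^2$ converges to a constant. Iterating and using (6), we obtain

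$$\operatorname{Ent}_\mu(g^2)\le(2C_1/\eta)\,\mathcal E(g).\tag{7}$$

**Step 3.** We bound $\mathcal E(K\mathbb I_B)$. Under $\mathcal P(\cdot\mid s,a)$, let $v_k(s,a)$ be the variance of the conditional expectation of $\mathbb I_B(S')$ given the coordinates in $\mathcal N[k]$. Each nonempty set of regions is contained in at most $\Delta+1$ of the sets $\mathcal N[k]$. The orthogonal Hoeffding decomposition therefore gives

$$\sum_kv_k(s,a)\le(\Delta+1)\,\mathcal P(B\mid s,a).$$

Suppose $\tilde s$ differs from $s$ only at $k$. The likelihood ratio of $\mathcal P(\cdot\mid\tilde s,a)$ to $\mathcal P(\cdot\mid s,a)$ depends only on the coordinates in $\mathcal N[k]$. It has mean one and second moment at most $\Lambda$. By Cauchy–Schwarz,

$$|\mathcal P(B\mid\tilde s,a)-\mathcal P(B\mid s,a)|^2\le\Lambda v_k(s,a).$$

Thus $(D_kK\mathbb I_B)^2(s)\le4\Lambda\,\mathbb Ev_k(s,A)$, and

$$\mathcal E(K\mathbb I_B)\le4\Lambda(\Delta+1)\mu(B).\tag{8}$$

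**Step 4.** Put $g=K\mathbb I_B$, $\delta=\mathbb Eg=\mu(B)$ and $z=\mathbb Eg^2$. Jensen's inequality under the probability measure $g^2d\mu/z$ gives $\operatorname{Ent}_\mu(g^2)\ge z\log(z/\delta^2)$. By (7) and (8), $z\log(z/\delta^2)\le C_2\delta$, with $C_2$ depending only on $\eta$ and $\Delta$.

If $z\ge\delta^{3/2}$, it follows that $z\le2C_2\delta/\log(1/\delta)$. Otherwise $z<\delta^{3/2}\le\delta/\log(1/\delta)$. ∎

### B.2. Proof of Lemma 2

Each $f\in\mathcal F$ is an average over a set $J$ of at most $\Delta$ regions. Since $y$ is extreme, $f(S')=y$ exactly when $S_l'=y$ for all $l\in J$. Given $(s,a)$, the probability of this event is within $\Delta\theta$ of

$$w(s,a)=\prod_{l\in J}p_l^0(y\mid s_l,a_l).$$

Suppose $s_k\ne\tilde s_k$ for some $k\in J$. Fix all treatments except $a_k$. Let $w_r$ and $\tilde w_r$ be the values of $w(s,a)$ and $w(\tilde s,a)$ at $a_k=r$. Then $w_1=\varrho_k(s_k)w_0$ and $\tilde w_1=\varrho_k(\tilde s_k)\tilde w_0$. By (A3) and $\varrho_k\le1/\eta$,

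$$\eta^{\Delta+1}\le|\varrho_k(s_k)-\varrho_k(\tilde s_k)|\,w_0\le|w_1-\tilde w_1|+\eta^{-1}|w_0-\tilde w_0|.$$

Averaging over treatments gives $d_f(s,\tilde s)\ge2\alpha-2\Delta\theta\ge\alpha$. This proves (i). It also proves $m_j\xrightarrow{\alpha}s_k$ for $k\in\mathcal N(j)$.

Note that $\gamma\le2\theta\le\alpha$. The relation $s_j\xrightarrow{\gamma}m_j$ follows from (A2) when $s_j=\tilde s_j$, and from (i) otherwise. Connectedness now gives (ii).

For (iii), condition (A3) provides an $x$ with $|\varrho_k(x)-1|\ge\eta/2$. For this $x$ we have $|p_k^0(y\mid x,1)-p_k^0(y\mid x,0)|\ge\eta^2/2$. Since $\Pr(S_k=x)\ge\eta$, the expectation in (iii) is at least $\eta^3/2-2\theta\ge\alpha$. ∎

### B.3. Proof of Theorem 1

Take $\theta_0=\min\{\theta_1,\alpha/(2\Delta)\}$ and $\kappa=\alpha/5$. By Lemma 1, there is $\delta_0\in(0,1)$, depending only on $\eta$ and $\Delta$, such that

$$\|K\mathbb I_B\|_2^2\le\kappa^2\mu(B)/8\qquad\text{whenever }\mu(B)\le\delta_0.\tag{9}$$

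If two statistics $f$ and $f'$ agree outside a set $B$, the triangle inequality gives

$$d_f(s,\tilde s)\le d_{f'}(s,\tilde s)+K\mathbb I_B(s)+K\mathbb I_B(\tilde s).\tag{10}$$

Let $\tilde S$ be a conditionally independent copy of $S$ given $\phi(S)$. Define $\tilde A$ similarly given $\psi(A)$, with $(A,\tilde A)$ independent of $(S,\tilde S)$. The pairs $(S,A)$, $(\tilde S,A)$, $(S,\tilde A)$ and $(\tilde S,\tilde A)$ have the same law and the same summary.

We also use an elementary fact. The error probability of guessing a mode is at most the probability that two independent draws differ, because $1-\max_lq_l\le1-\sum_lq_l^2$.

Step 1 below proves the bound on $\epsilon_B$. Steps 2–4 prove the lower bound on $\epsilon_{TV}$, and Step 5 proves the upper bounds.

**Step 1.** For $f\in\mathcal F$, put $x(f)=\Pr\{f(S)\ne f(\tilde S)\}$. Let $h\circ\phi$ be a conditional mode of $f$ given $\phi$, and let $B_f=\{f\ne h\circ\phi\}$. Then $\mu(B_f)\le x(f)$.

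Since $|\mathbb X|\le1/\eta$, the function $h$ takes at most $\bar n=\eta^{-\Delta}$ values. Apply the definition of $\epsilon_B$ to the indicator of each value, at both $(S,A)$ and $(\tilde S,A)$. This gives $\mathbb E\,d_{h\circ\phi}(S,\tilde S)\le\bar n\epsilon_B$. If $f\xrightarrow{t}g$, then (10) and symmetry yield

$$t\,x(g)\le\bar n\epsilon_B+2\,\mathbb E\big[\mathbb I\{g(S)\ne g(\tilde S)\}\,K\mathbb I_{B_f}(S)\big].\tag{11}$$

First take $g=f$ and $t=\alpha=5\kappa$. If $x(f)\le\delta_0$, then Cauchy–Schwarz and (9) bound the last term by $\kappa x(f)$. Therefore

$$x(f)\le\delta_0\quad\Longrightarrow\quad x(f)\le x_*:=\bar n\epsilon_B/(4\kappa).\tag{12}$$

Next suppose $x(f)\le x_*$ and $f\xrightarrow{\gamma}g$. Then (11) gives $\gamma x(g)\le\bar n\epsilon_B+2x_*\le3x_*$.

If $3x_*>\gamma\delta_0$, then $\epsilon_B\ge c\gamma$ and we are done. Otherwise $x(g)\le\delta_0$, and (12) improves this to $x(g)\le x_*$. Since $x(s_i)=0$, Lemma 2(ii) shows that $x(f)\le x_*$ for all $f\in\mathcal F$.

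Now take the decoder $h$ for $f=s_k$, and apply the definition of $\epsilon_B$ to $\mathbb I\{h=y\}$. By Lemma 2(iii),

$$\alpha\Pr(A_k\ne\tilde A_k)\le\mathbb E|p_k(y\mid S,A)-p_k(y\mid S,\tilde A)|\le2\epsilon_B+2x_*.$$

Guessing modes gives $\mathrm{err}_{\rm one}\le x_*+(2\epsilon_B+2x_*)/\alpha$. This is at most a constant times $\epsilon_B$, as required.

**Step 2.** Write $\epsilon=\epsilon_{TV}$. We may assume $\epsilon\le\kappa\gamma\delta_0/6$, since otherwise the lower bound holds. Let $\epsilon(s)$ be the conditional expectation, given $S=s$, of the distance defining $\epsilon_{TV}$. For every map $h$,

$$d_{h\circ\phi}(s,\tilde s)\le\epsilon(s)+\epsilon(\tilde s)\qquad\text{if }\phi(s)=\phi(\tilde s).\tag{13}$$

We construct a large set of states on which closure nearly holds and which the chain is unlikely to leave. The construction resembles the pruning of faulty expanders (Upfal, 1994). Put

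$$H_0=\{s:\epsilon(s)>\kappa\},\qquad H_{r+1}=H_0\cup\{K\mathbb I_{H_r}>\kappa\}.$$

These sets increase, and $\mu(H_0)\le\epsilon/\kappa\le\delta_0/2$. If $\mu(H_r)\le2\mu(H_0)$, then (9) and Markov's inequality give

$$\mu(H_{r+1})\le\mu(H_0)+\mu(H_r)/8\le2\mu(H_0).$$

The sets therefore stabilize at some $H$ with $\mu(H)\le2\epsilon/\kappa$. On its complement $G$,

$$\epsilon(s)\le\kappa\qquad\text{and}\qquad K\mathbb I_H(s)\le\kappa.\tag{14}$$

**Step 3.** On pairs $s,\tilde s\in G$ with $\phi(s)=\phi(\tilde s)$, define

$$\nu(s,\tilde s)=\frac{\mu(s)\mu(\tilde s)}{\mu(G\cap\{\phi=\phi(s)\})}.$$

Both marginals of $\nu$ equal the restriction of $\mu$ to $G$. Put $z(f)=\nu\{f(s)\ne f(\tilde s)\}$. Since $\mu$ has full support, $z(f)=0$ exactly when $f$ is a function of $\phi$ on $G$. We claim that

$$f\in\mathcal F\ \text{ and }\ z(f)\le\delta_0\quad\Longrightarrow\quad z(f)=0.\tag{15}$$

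Let $h\circ\phi$ be a mode of $f$ on each level set of $\phi$ within $G$. The set $B=\{s\in G:f(s)\ne h(\phi(s))\}$ has $\mu(B)\le z(f)$. Consider a pair in the support of $\nu$ with $f(s)\ne f(\tilde s)$. Apply (10) with the set $H\cup B$, and use Lemma 2(i), (13) and (14). We get

$$5\kappa\le d_f(s,\tilde s)\le4\kappa+K\mathbb I_B(s)+K\mathbb I_B(\tilde s).$$

Integrate over these pairs. By Cauchy–Schwarz and (9),

$$\kappa z(f)\le2\sqrt{z(f)}\,\|K\mathbb I_B\|_2\le\kappa z(f)/\sqrt2.$$

This proves (15).

**Step 4.** Suppose $f,g\in\mathcal F$, $z(f)=0$ and $f\xrightarrow{\gamma}g$. Then $f$ agrees with a function of $\phi$ outside $H$. Integrating (10) and (13) against $\nu$ gives

$$\gamma z(g)\le2\epsilon+2\mu(H)\le6\epsilon/\kappa\le\gamma\delta_0.$$

By (15), $z(g)=0$. Starting from $z(s_i)=0$ and using Lemma 2(ii), we find that every coordinate is a function of $\phi$ on $G$. So $\phi$ is injective on $G$, and $S$ can be decoded with error probability at most $2\epsilon/\kappa$.

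The same decoder recovers $S'$ from $\phi(S')$ unless $S'\in H$. Hence, by Lemma 2(iii),

$$\alpha\Pr(A\ne\tilde A)\le\mathbb E\|\mathcal P(\cdot\mid S,A)-\mathcal P(\cdot\mid S,\tilde A)\|_{TV}\le2\epsilon+2\mu(H)\le6\epsilon/\kappa.$$

It follows that $\mathrm{err}_{\rm all}\le2\epsilon/\kappa+6\epsilon/(\kappa\alpha)$, which proves the lower bound.

**Step 5.** Convexity of total variation gives $\epsilon_{TV}\le\Pr\{(S,A)\ne(\tilde S,\tilde A)\}$. When these two pairs differ, any decoder is wrong for at least one of them. Thus $\epsilon_{TV}\le2\,\mathrm{err}_{\rm all}$.

For the summary $(s_i,a_i)$, both laws in the definition of $\epsilon_{TV}$ lie within $\theta$ of $p_i^0(\cdot\mid S_i,A_i)$. Thus $\epsilon_{TV}\le2\theta$. ∎

### B.4. Proof of Corollary 1

(i) Choose $v$ with $\Pr\{\psi(A)=v\}=b$. On this event, any collection of guesses for $A_1,\ldots,A_N$ based on $Z$ equals a vector $a^*(S)$. Since $A$ is independent of $S$, its Hamming distance from $a^*(S)$ is unconditionally Binomial$(N,1/2)$.

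This distance is zero with probability $2^{-N}$, so $\mathrm{err}_{\rm all}\ge b-2^{-N}$. By Hoeffding's inequality, it is below $N/4$ with probability at most $e^{-N/8}$. Averaging over regions gives $\mathrm{err}_{\rm one}\ge(b-e^{-N/8})/4$. Now apply Theorem 1.

(ii) Each global state has probability at most $(1-\eta)^N$. For each value of $A$, a decoder is correct on at most one state per value of $\phi$. Hence $\mathrm{err}_{\rm all}\ge1/2$.

(iii) The lower bound follows from Theorem 1. The summary $(s_i,a_i)$ has $\mathrm{err}_{\rm all}\ge1/2$ and $\epsilon_{TV}\le2\theta$. Alternatively, let $\phi$ be the identity, and let $\psi$ merge $\lceil t2^N\rceil+1$ treatment vectors while separating all others. Then $t\le\mathrm{err}_{\rm all}\le2t$, so $\epsilon_{TV}\le4t$. ∎

### B.5. Proof of Theorem 2

Step 1 uses the Weyl–von Neumann construction (Kato, 1966, Chapter X). Step 2 reduces a nonlinear summary to a matrix commutator. Step 3 bounds the commutator from below, in the spirit of Voiculescu (1979). For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

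**Step 1.** Divide $[-1,1]$ into $k$ equal intervals with midpoints $\lambda_l$. Let $w_l$ be the projection of the coordinate vector $e_i$ onto the spectral subspace of $W$ for interval $l$. Let $\Pi$ be the orthogonal projection onto the span of the $w_l$. Since $\Pi e_i=e_i$, the maps $\phi(s)=\Pi s$ and $\psi(a)=\Pi a$ form a summary with $\dim\phi\le k$.

The vectors $(I-\Pi)Ww_l=(I-\Pi)(W-\lambda_lI)w_l$ lie in mutually orthogonal spectral subspaces. Their norms are at most $\|w_l\|/k$. Hence $B=\theta\Pi W(I-\Pi)$ has norm at most $\theta/k$.

We have $\Pi S'=z+BS+\Pi\xi$, where $z=\Pi M\Pi S+\tau\Pi A$ is a function of $Z$. For $0\le g\le1$, the Gaussian smoothing $F(x)=\mathbb Eg(x+\Pi\xi)$ is 1-Lipschitz on the range of $\Pi$. Given $Z$, the state $S$ is Gaussian with covariance at most $\Sigma$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\{F(z+BS)\mid Z\}\le\|\Sigma\|\,\theta^2/k^2.$$

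Since $\|\Sigma\|\le2/(1-\rho^2)$, the upper bound follows.

**Step 2.** Now take any summary with $\dim\phi\le k$. Let $\mathsf E$ denote conditional expectation given $\phi(S)$, and let $T=(I-\mathsf E)K\mathsf E$. This is a contraction on $L^2(\mu)$. Average over $A$ in the definition of $\epsilon_B$, using the independence of $A$ and $S$. This gives $\|Tf\|_1\le2t\epsilon_B$ whenever $|f|\le t$.

Put $\ell_u(s)=u^\top\Sigma^{-1/2}s$. For a unit vector $u$, the variable $\ell_u(S)$ is standard normal. Clipping it to $[-t,t]$ changes it by at most $e^{-t^2/4}$ in $L^2$. Thus, for unit vectors $u$ and $v$,

$$|\langle T\ell_u,\ell_v\rangle|\le2t^2\epsilon_B+2e^{-t^2/4}.$$

The pair $(S,S')$ is Gaussian with symmetric cross-covariance, so $K$ is self-adjoint. Also $K\ell_u=\ell_{Mu}$ and $\langle\ell_u,\mathsf E\ell_v\rangle=u^\top\Gamma v$. Therefore

$$u^\top(\Gamma M-M\Gamma)v=\langle T\ell_u,\ell_v\rangle-\langle\ell_u,T\ell_v\rangle.$$

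With $\zeta=\|\Gamma W-W\Gamma\|$, we obtain for all $t>0$

$$\theta\zeta\le4t^2\epsilon_B+4e^{-t^2/4}.\tag{16}$$

**Step 3.** Let $v$ be the unit vector proportional to $\Sigma^{1/2}e_i$. Since $\phi$ determines $s_i$, we have $v^\top\Gamma v=1$. Put $v_r=e^{\mathrm irW}v$. Differentiation in $r$ shows that $v_r^*\Gamma v_r\ge1-|r|\zeta$.

Let $r$ have density $(h/2)e^{-h|r|}$, and put $R=\mathbb E\,v_rv_r^*$. Since $0\preceq\Gamma\preceq I$, we have $\|\Gamma\|_F^2\le k$. Hence

$$1-\zeta/h\le\operatorname{tr}(\Gamma R)\le\sqrt k\,\|R\|_F.\tag{17}$$

If $\sigma_v$ is the spectral measure of $W$ at $v$, then

$$\|R\|_F^2=\iint\Big\{\frac{h^2}{h^2+(x-x')^2}\Big\}^2d\sigma_v(x)\,d\sigma_v(x').$$

The formula for $\Sigma$ gives $\sigma_v\le(1-\rho^2)^{-1}\sigma_{e_i}$. As $n\to\infty$, the measure $\sigma_{e_i}$ converges weakly to the law of $(\cos U_1+\cos U_2)/2$ for independent uniform angles $U_1,U_2$. This law has characteristic function $J_0(x/2)^2=O(1/|x|)$, where $J_0$ is the Bessel function. It therefore has a square-integrable density.

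The integrand above is bounded and continuous, and its Lebesgue integral in $x$ is $\pi h/2$. Weak convergence and Young's inequality give $\|R\|_F^2\le C_3h$ for all $n\ge n_0(h)$, with $C_3$ depending only on $\rho$.

Take $h=1/(4C_3k)$. Then (17) gives $\zeta\ge1/(8C_3k)$. In (16), take $t^2=C_4\log(2k/\theta)$, with $C_4=C_4(\rho)$ large enough that $4e^{-t^2/4}\le\theta/(16C_3k)$. The lower bound follows. ∎

### B.6. Proof of Proposition 1

We have

$$\mathbb E\{m_i(S')\mid S,\chi=1\}=u+\tau+\beta m_i(S)+\theta(W^2S)_i,$$

and $(1-\beta)V=u+\tau+\theta V$. For $q=m_i/(1-\beta)$ and any $w$ with mean one, it follows that

$$\mathrm{DR}(w,q)-V=\frac{\theta}{1-\beta}\Big(\mathbb E\{w(\phi(S))(W^2S)_i\}-V\Big).\tag{18}$$

In case (b), equation (3) with $f=q$ shows that $\mathrm{DR}(w,q)$ does not depend on $q$. So (18) covers both cases.

Let $w^0$ be the true marginal ratio at $\theta=0$. In case (a), $w\to w^0$ by continuity of stationary distributions. In case (b), equation (3) says that the law of $\phi(S)$, reweighted by $w$, is invariant for the positive matrix $\Pr\{\phi(S')=\cdot\mid\phi(S),\chi=1\}$. The solution is thus unique and continuous in $\theta$. At $\theta=0$, the summary under the target policy is a Markov chain with exactly this matrix. So again $w\to w^0$.

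At $\theta=0$ the regions are independent. Their stationary mean is $x_b=(u+\tau/2)/(1-\beta)$ in the experiment and $x_1=(u+\tau)/(1-\beta)$ under the target policy. The average $(W^2S)_i$ puts weight $1/4$ on region $i$ and total weight $3/4$ outside $\mathcal N[i]$. Reweighting by $w^0$ changes the mean of $S_i$ to $x_1$, and leaves the means outside $\mathcal N[i]$ at $x_b$. The bracket in (18) therefore tends to

$$\tfrac34(x_b-x_1)=-\frac{3\tau}{8(1-\beta)}.$$

Substituting this into (18) proves the proposition. ∎
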